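# Imitation Learning in Few Rounds Is Equivalent to Online Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive Imitation Learning (IL) proceeds in rounds: deploy a policy, collect expert feedback, and retrain. With a noisy expert, one round can require exponentially many episodes, while retraining after every episode requires few. We determine, class by class, how many rounds are needed.

Let $\mathrm{Reg}(H)$ be the optimal log-loss regret for predicting the target policy's actions online over one episode of length $H$. Consider any model class with finitely many actions and feedback values that admits offline estimation at a polynomial rate. Under unknown dynamics, $\mathrm{Reg}(H)$ rounds are necessary and sufficient, up to logarithmic factors, to learn from polynomially many episodes. The result covers noisy labels, bandit feedback, multiple experts and stochastic targets. For binary policies with random label flips, we also find the exact exponent of the tradeoff, even if the expert may take control during training: $R$ rounds cost $V^{1/R}$ episodes up to polynomial factors, where $V$ is a noise-weighted growth function of the class.

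## 1 Introduction

Demonstrations from a noiseless expert suffice for horizon-free imitation (Foster et al., 2024a). Sekhari et al. (2023) showed that noise changes this. A noisy demonstrator soon leaves the intended trajectory, so offline learning can need exponentially many demonstrations. Their interactive algorithm avoids this cost through a reduction to online regression. Sriraman et al. (2026) and Lee et al. (2026) later obtained sharp rates for finite classes in related noise models.

These interactive algorithms may retrain after every episode. In practice, each iteration of DAgger (Ross et al., 2011) requires a deployment, an annotation session and a training run, whereas episodes within an iteration can run in parallel. We therefore ask how many iterations are needed.

A second question concerns the reduction itself. Online regression can be much harder than offline regression, and Sekhari et al. (2023) asked whether offline oracles could replace it. A fixed environment contains no adversary, so it is unclear why online learnability should matter.

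The two questions have a common answer. Offline regression suffices for all of the estimation, and *the online regret determines the number of rounds*. An online predictor yields an imitation learner with few rounds. Conversely, any imitation learner with few rounds and polynomially many episodes implies the existence of a good online predictor.

## 2 Contributions and Overview of Results

### 2.1 General Model Classes

- **From regret to rounds (Theorem 1).** Given an online predictor with regret $L$ and an offline estimator, we learn in $R$ rounds while multiplying the estimator's error by $O(RHe^{L/R})$. The algorithm uses both oracles as black boxes and makes one query per episode. It needs a margin only along the target's trajectories.
- **From rounds to regret (Theorem 2).** For fixed alphabets, if $R$ rounds and $n$ episodes suffice for imitation, then $\mathrm{Reg}(H)=O(R\log^2(nH))$.
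- **Consequences (Corollaries 1 and 2).** Lipschitz stochastic policies in dimension $p$ need $\widetilde\Theta(H^{p/(p+2)})$ rounds. Norm-bounded linear policies need $\widetilde\Theta(\sqrt H)$ rounds, and monotone policies need $\widetilde\Theta(H)$.

### 2.2 Noisy Experts That Can Take Control

- **An exact exponent (Theorem 3).** For every binary VC class and flip rate $\eta$, the $R$-round sample complexity is $V^{1/R}$ up to polynomial factors. For thresholds on a line, this is $(1-\eta)^{-H/R}$. The law connects the exponential cost of noisy demonstrations to the polynomial cost of full interaction.

## 3 Imitation Learning in $R$ Rounds

An episode has $H\ge2$ steps. At step $h$, the environment presents a context $x_h\in\mathcal X$ and the learner plays $a_h\in[K]$. The context has a fixed, unknown law given the earlier contexts and actions. This is a Markov decision process whose state is the history $\xi_h=(x_1,a_1,\dots,x_h)$. Policies may use the history, and $P^\pi$ denotes the trajectory law of $\pi$.

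The learner knows a class $\mathcal F$. Each model $f\in\mathcal F$ specifies:

- a *target policy* $\pi_f(x)$, which is a distribution on $[K]$;
- a *feedback law* $\nu_f(x,a)$ on a finite set $\mathcal Y$;
- a set $\mathcal X_f$ of *confident contexts*.

All models agree at a terminal context $\bot$, which belongs to every $\mathcal X_f$. The unknown true model is $f^\star\in\mathcal F$, with target $\pi^\star$ and trajectory law $P^\star$. Set
$$\tau=P^\star(\exists h:\ x_h\notin\mathcal X_{f^\star}).$$
This is the analogue of the margin term of Sekhari et al. (2023). An environment and a true model form a *regular instance* if $\tau=0$.

The framework includes the following problems, where $f(x)$ is a distribution on $[K]$.

- *Noisy expert.* The feedback is $y\sim f(x)$ and the target is $\arg\max_a f(x)[a]$. A context is confident if the largest coordinate leads by at least $\Delta$.
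- *Bandit feedback.* The target is the same, but the learner observes only $\mathbf 1\{y=a\}$.
- *Multiple experts.* The feedback is a tuple of labels and the target aggregates the experts' models. A context is confident if small perturbations of those models leave the target unchanged.
- *Distillation.* The feedback is $y\sim f(x)$, the target is $f(x)$ itself, and all contexts are confident.

**Rounds.** In each of $R\ge1$ rounds, the learner chooses a list of policies and runs each for one independent episode. Afterwards it sees the trajectories and, at any steps it queries, independent signals $y_h\sim\nu_{f^\star}(x_h,a_h)$. It uses at most $n\ge1$ episodes in total. The error of its output is
$$\mathrm{err}(\pi)=\mathsf D(P^\pi,P^\star),\qquad \mathsf D(P,Q)=1-\int\sqrt{dP\,dQ}.$$
For any total reward in $[0,1]$, the loss in value is at most $\sqrt{2\,\mathrm{err}(\pi)}$.

**Definition 1 (Online regret).** A *predictor* $U$ maps each history $\xi_h$ to a full-support distribution $U_h$ on $[K]$. It has regret $L$ at confidence $\delta$ if the following holds for every $f$ and every environment. With probability at least $1-\delta$ under $P^{\pi_f}$,
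$$\sum_{i\le h}\log\frac{\pi_f(a_i\mid x_i)}{U_i(a_i)}\le L\quad\text{for every $h\le H$ with }x_1,\dots,x_h\in\mathcal X_f .$$
Let $\mathrm{Reg}_\delta(H)$ be the infimum of the achievable values of $L$, and let $\mathrm{Reg}(H)=\mathrm{Reg}_{1/200}(H)$.

Any online log-loss regression oracle for the target class, with worst-case regret $L$, satisfies this definition for all $\delta$. Mixing in the uniform distribution with weight $1/(H+1)$ ensures full support and adds at most $1$ to the regret.

**Definition 2 (Offline oracle).** An offline oracle receives $m$ independent triples $x\sim\mu$, $a\sim\mathrm{Unif}[K]$, $y\sim\nu_f(x,a)$. For every $f$ and $\mu$, its output $\hat\pi$ satisfies
$$\mathbb E\,\mathbb E_{x\sim\mu}\big[\mathbf 1\{x\in\mathcal X_f\}\,\mathsf D(\hat\pi(x),\pi_f(x))\big]\le\mathrm{Est}(m).$$

Ordinary regression provides such an oracle. For a noisy expert, a wrong greedy action at a confident context forces $\|\hat f(x)-f(x)\|_2^2\ge\Delta^2/2$. Thus $\mathrm{Est}(m)$ is at most $2/\Delta^2$ times the mean squared error. Bandit feedback costs another factor $K$.

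**The algorithm.** Fix a predictor with regret $L$ and set $B=(4e^L)^{1/R}$. Given estimates $\hat\pi_1,\dots,\hat\pi_r$, define a policy $\sigma_r$ as follows. It starts with $Z_0=1$. At step $h$ it computes its *stage*
$$s_h=\min\{j\ge1:\ \max_{i<h}Z_i<B^j\}.$$
If $s_h\le r$, it draws $a_h\sim\hat\pi_{s_h}(x_h)$ and sets
$$Z_h=Z_{h-1}\,\hat\pi_{s_h}(a_h\mid x_h)/U_h(a_h).$$
Otherwise it draws $a_h\sim U_h$ and sets $Z_h=Z_{h-1}$. In particular, $\sigma_0=U$.

> **Algorithm 1: Staged imitation.**
> For $r=1,\dots,R$:
> 1. Repeat $m$ times: draw $t\sim\mathrm{Unif}[H]$, follow $\sigma_{r-1}$ to step $t$, play a uniform action there, and query that step.
> 2. Give these $m$ triples to the offline oracle to obtain $\hat\pi_r$.
>
> Return $\sigma_R$.

**Theorem 1.** *If $U$ has regret $L\ge0$ at confidence $\delta$, then in every environment,*
$$\mathbb E\,\mathrm{err}(\sigma_R)\le 408\,RH\,(4e^L)^{1/R}\,\mathrm{Est}(m)+16(\tau+\delta).$$

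The online oracle never sees expert feedback. It restarts in each episode, is fed the learner's own actions, and serves only to explore. The theorem also gives a sample complexity guarantee for IL with bandit feedback, a setting left open by Sekhari et al. (2023).

**Proof sketch.** The likelihood ratio against $U$ grows by less than $B$ within a stage. Hence the data of round $r$ cover stage $r$ of the final policy up to a factor $B$, whatever estimate is fitted in that round. A trajectory that exhausts all $R$ stages has ratio at least $4e^L$, whereas the target's ratio is at most $e^L$. An accurate imitation therefore rarely exhausts its stages.

### 3.1 Lower Bounds

The converse holds for every class and every learner.

**Theorem 2.** *Let $S=K(|\mathcal Y|+1)$. Suppose an $R$-round learner with $n$ episodes has expected error at most $1/4$ on every regular instance. Then, for a universal constant $C$ and all $\delta\in(0,1)$,*
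$$\mathrm{Reg}_\delta(H)\le C\,S R\log^2(SnH)+\log(1/\delta).$$

Let $R^\star(H,n)$ be the least $R$ for which such a learner exists.

**Corollary 1 (Equivalence).** *Fix a class with $\mathrm{Est}(m)=O(m^{-c})$ for some $c>0$. For every sufficiently large constant $\kappa$,*
$$\Omega\!\left(\frac{\mathrm{Reg}(H)}{\log^2H}\right)\le R^\star(H,H^\kappa)\le O\!\left(1+\frac{\mathrm{Reg}(H)}{\log H}\right).$$

*Proof.* The lower bound is Theorem 2. For the upper bound, apply Theorem 1 with $L=\mathrm{Reg}(H)+1$ and $R=\lceil L/\log H\rceil$. Then $B\le4H$. The uniform predictor gives $L\le H\log K+1$, so a polynomial $m$ suffices. ∎

The regret does not involve $\nu_f$. As long as offline estimation remains polynomial, changing the noise or replacing labels by bandit feedback changes the number of rounds by at most a logarithmic factor.

**Corollary 2.** *Consider distillation with two actions, where $f(x)\in[1/4,3/4]$ is the probability of the first. For every sufficiently large constant $\kappa$, the round complexities are as follows.*

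| Class | $R^\star(H,H^\kappa)$ |
|---|---|
| 1-Lipschitz functions on $[0,1]^p$ | $\widetilde\Theta(H^{p/(p+2)})$ |
| $\frac12+\frac14\langle w,x\rangle$, with $w,x$ in the unit ball of $\ell_2$ | $\widetilde\Theta(\sqrt H)$ |
| Nondecreasing functions on $[0,1]$ | $\widetilde\Theta(H)$ |

Lipschitz and monotone functions on $[0,1]$ share the offline rate $m^{-2/3}$, yet they need about $H^{1/3}$ and $H$ rounds respectively. Offline rates therefore do not determine the round complexity.

### 3.2 Extension: Batching Other Algorithms

An algorithm that makes $Q$ adaptive queries to a stochastic expert is itself an environment of horizon $Q$. Its queries are contexts, the answers are actions, and the expert is a distillation target. Theorem 1 therefore simulates its transcript in few batches. For the linear class above, *every* such algorithm can be simulated, to any constant total variation error, with $O(\sqrt Q)$ batches of polynomially many queries.

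## 4 Imitation Learning When the Expert Can Take Control

Let $\pi^\star\in\Pi\subseteq\{0,1\}^{\mathcal X}$. Each label is $\pi^\star(x)$, flipped independently with probability $\eta\in(0,1/2)$.

A *live* learner sees the label of $x_h$ before choosing $a_h$ during training. Episodes in the same round cannot communicate, and the final policy runs without the expert. Offline learning from noisy demonstrations is the one-round learner that always plays the label.

**Definition 3 (Noisy growth function).** Let $\lambda=\eta/(1-\eta)$ and $\mathcal G_{x,a}=\{\pi\in\mathcal G:\pi(x)=a\}$. Set $V_0(\mathcal G)=\mathbf 1\{\mathcal G\ne\emptyset\}$ and
$$V_h(\mathcal G)=\max_x\Big\{\max_aV_{h-1}(\mathcal G_{x,a})+\lambda\min_aV_{h-1}(\mathcal G_{x,a})\Big\}.$$
The maximum exists because each $V_h$ takes finitely many values. Write $V=V_H(\Pi)$.

Let $n_R(\varepsilon)$ be the fewest episodes with which a live $R$-round learner ensures, on every instance, that its output deviates from $\pi^\star$ in a fresh episode with probability at most $\varepsilon$. This probability includes the randomness of training.

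**Theorem 3.** *For every $\Pi$ with VC dimension $1\le\mathrm{vc}<\infty$, every $R$, and every $\varepsilon\in(0,1/2)$,*
$$\frac{V^{1/R}}{128H}\ \le\ n_R(\varepsilon)\ \le\ \widetilde O\!\left(V^{1/R}\,\frac{R^2H\,\mathrm{vc}}{\varepsilon(1-2\eta)^2}\right),$$
*where $\widetilde O$ hides a logarithm of its argument.*

**Proposition 1.** *If $\Pi$ has Littlestone dimension $d\le\infty$, then*
$$(1-\eta)^{-\min(d,H)}\le V\le\sum_{k\le \min(d,H)}\binom Hk\lambda^k .$$
*The class of all labelings of $d$ points attains the lower bound. Indicators of sets of size at most $d$ in an infinite domain attain the upper bound.*

Thus the Littlestone dimension alone does not determine the exponent. When $d\ge H$, as for thresholds, the bounds coincide at $(1-\eta)^{-H}$.

Control by the expert also does not remove the converse for general score classes.

**Proposition 2.** *In the noisy expert problem of Section 3, suppose $f(x)[a]\ge\eta$ for all $f,x,a$. Then Theorem 2 holds for live learners, with $R/\eta$ in place of $R$ in its bound.*

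## 5 Conclusion

Online regression measures how much sequential interaction imitation requires, even in a fixed environment. Three questions remain.

- *Sharper bounds.* Corollary 1 leaves a factor $\log H$, and Theorem 3 leaves polynomial factors.
- *Known dynamics.* Our lower bounds use unknown dynamics. A planning oracle may lead to a different characterization.
- *Proper learning.* Our output uses memory within the episode. Can the same bounds hold for an output in the target class?

## Appendix A: Further Discussion on Related Works

**Imitation learning.** Sriraman et al. (2026) identify an offline cost exponential in $H$ under known corruption. Lee et al. (2026) determine the optimal number of fully adaptive episodes for finite classes. Our bounds concern every number of rounds and each individual class, and have looser polynomial factors. Algorithm 1 builds on forward training (Ross and Bagnell, 2010), which learns one time step per round. The new ingredient is to define stages by a likelihood ratio against an online predictor.

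**Limited adaptivity.** Xiong et al. (2023) bound policy switches in reinforcement learning under an eluder condition. Aberlé et al. (2026) restrict the adaptivity of the adversary in online learning. Revealing a hidden chain a little at a time is a standard technique for parallel lower bounds (Nemirovski, 1994; Karbasi and Larsen, 2024).

**Online learning.** Lemma 4 adapts Littlestone's (1988) algorithm and the expert constructions of Ben-David et al. (2009) and Rakhlin et al. (2015). Trees with prescribed edge values appear in Attias et al. (2023). Proposition 1 is a weighted form of the sequential Sauer–Shelah lemma.

## Appendix B: Useful Tools and Notation

We assume the usual measurability conditions. The function $\sqrt{\mathsf D}$ is a metric, and $\mathsf D\le\mathrm{TV}\le\sqrt{2\mathsf D}$. For $0\le g\le1$, the triangle inequality in $L^2$ gives
$$\sqrt{\mathbb E_Qg}\le\sqrt{\mathbb E_Pg}+\sqrt{2\mathsf D(P,Q)}.\tag{1}$$

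The next inequality is known with better constants (Foster et al., 2024b; Lee et al., 2026).

**Lemma 1.** *For two policies, put $d_h=\mathsf D(\pi(\xi_h),\pi'(\xi_h))$. Then $\mathsf D(P^\pi,P^{\pi'})\le12\,\mathbb E^\pi\sum_hd_h$.*

*Proof.* Consider a process that plays $a$ with probability $\sqrt{\pi(a\mid\xi_h)\pi'(a\mid\xi_h)}$ and dies with the remaining probability $d_h$. Its density on histories is the geometric mean of those of $\pi$ and $\pi'$. It therefore dies with total probability $D=\mathsf D(P^\pi,P^{\pi'})$.

Let $A_h=\min\{1,\sum_{i\le h}d_i\}$. Let $M$ be the expected sum of $A_h-A_{h-1}$ over the steps the process reaches. Dying at a step with $A_h<1$ has probability at most $M$. So does reaching a step with $A_h=1$. Put $u=\mathbb E^\pi A_H$. By Cauchy–Schwarz and (1),
$$D\le2M\le2\sqrt{u\,\mathbb E^{\pi'}A_H}\le2u+2\sqrt{2uD}\le6u+D/2.\qquad∎$$

## Appendix C: Proofs for Section 3

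### C.1 Proof of Theorem 1

Fix the estimates. On every history, compute $Z_h$ and $s_h$ by the recursion defining $\sigma_R$.

**Step 1: Coverage.** Consider a history $\xi_h$ with $s_h=r\le R$, and let $i$ be its first step in stage $r$. Then $Z_{i-1}\ge B^{r-1}$ and $Z_{h-1}<B^r$. The policies $\sigma_R$ and $\sigma_{r-1}$ agree before step $i$, and the latter follows $U$ from step $i$ on. Their likelihood ratio at $\xi_h$ is thus $Z_{h-1}/Z_{i-1}<B$. For every $g\ge0$,
$$\mathbb E^{\sigma_R}[\mathbf 1\{s_h=r\}g(x_h)]\le B\,\mathbb E^{\sigma_{r-1}}g(x_h).\tag{2}$$

**Step 2: A hybrid policy.** Let $T$ be the first step at which $s_T>R$ or $x_T\notin\mathcal X_{f^\star}$, with $T=H+1$ if there is none. Let $\tilde P$ be the law obtained by following $\sigma_R$ before $T$ and $\pi^\star$ from $T$ on. Put $\gamma=\mathsf D(\tilde P,P^\star)$ and
$$e_r(x)=\mathbf 1\{x\in\mathcal X_{f^\star}\}\,\mathsf D(\hat\pi_r(x),\pi^\star(x)).$$
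Let $\mu_r$ be the law of the context queried in round $r$. Lemma 1 and (2) give
$$\gamma\le12\sum_{r\le R}\sum_h\mathbb E^{\sigma_R}[\mathbf 1\{s_h=r\}e_r(x_h)]\le12BH\sum_{r\le R}\mathbb E_{\mu_r}e_r .$$
Since $\mu_r$ is determined before round $r$, the offline guarantee yields $\mathbb E\gamma\le12RBH\,\mathrm{Est}(m)$.

**Step 3: The hybrid rarely switches.** Let $E=\{T\le H\}$. Let $G\subseteq E$ be the event that $x_1,\dots,x_T$ are confident and $\prod_{h<T}\pi^\star(a_h\mid x_h)/U_h(a_h)\le e^L$. Then $P^\star(E\setminus G)\le\tau+\delta$.

On $G$ we have $Z_{T-1}\ge B^R=4e^L$, so the likelihood ratio of $P^\star$ to $\tilde P$ at $\xi_T$ is at most $1/4$. Since $\xi_T$ determines $G$,
$$P^\star(E)\le\tilde P(E)/4+\tau+\delta .$$
By (1),
$$\sqrt{\tilde P(E)}\le\tfrac12\sqrt{\tilde P(E)}+\sqrt{\tau+\delta}+\sqrt{2\gamma},$$
so $\tilde P(E)\le8(\tau+\delta)+16\gamma$. Coupling until time $T$ gives $\mathsf D(P^{\sigma_R},\tilde P)\le\tilde P(E)$. Hence
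$$\mathrm{err}(\sigma_R)\le2\gamma+2\tilde P(E)\le34\gamma+16(\tau+\delta).$$
Taking expectations proves the theorem. ∎

### C.2 Supporting Technical Results for Theorem 2

Fine digits of a feedback probability can reveal the model's behavior elsewhere. We therefore need trees that fix these probabilities to high precision.

Set $\beta=1/(20nH)$. Each pair $(\pi_f(x),\nu_f(x,\cdot))$ is a point of $[0,1]^S$. Partition this cube into cells of side $\beta/S$. From each cell containing such a pair, choose one as its representative. The set $\mathcal Q$ of representatives has size at most $(S/\beta)^S$. Let $\bar f(x)$ be the representative of $f$'s pair at $x$. Rounding changes each distribution by at most $\beta$ in total variation.

An *$\alpha$-tree* for $\mathcal G\subseteq\mathcal F$ is a complete binary tree with two properties.

- Each internal node $v$ has a context $x_v$. Its edges carry pairs $(q_{v,0},\nu_{v,0})$ and $(q_{v,1},\nu_{v,1})$ in $\mathcal Q$, with $\mathsf D(q_{v,0},q_{v,1})\ge\alpha$.
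- Each root-to-leaf path is realized by some $f\in\mathcal G$. That is, at each of its internal nodes, $x_v\in\mathcal X_f$ and $\bar f(x_v)$ is the pair on the edge taken.

**Lemma 2.** *Suppose $\mathcal F$ has an $\alpha$-tree of depth $N\ge10(R+1)(\log_2n+3)$. Suppose an integer $k$ satisfies $kN\le H$ and $\alpha k\ge\log(20N)$. Then every $R$-round learner with $n$ episodes has expected error above $1/4$ on some regular instance.*

*Proof.* Draw a uniform path, with nodes $v_1,\dots,v_N$ and bits $\theta_1,\dots,\theta_N$. Let $f^\star$ realize it.

The environment runs in blocks. Block $j$ presents $x_{v_j}$ for $k$ steps. It then applies to the $k$ actions the likelihood ratio test between $q_{v_j,0}$ and $q_{v_j,1}$. The episode *passes* if the test returns $\theta_j$. After a failure, or after block $N$, it stays at $\bot$. This instance is regular.

Each error probability of the test is at most the Hellinger affinity, which is at most $e^{-\alpha k}$. The target therefore fails some test with probability at most $N(e^{-\alpha k}+k\beta)\le1/10$.

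Now replace the learner's feedback laws by their rounded versions. This changes the law of its output by at most $nH\beta=1/20$ in total variation. Regard one episode of the output policy as round $R+1$. Let $J_r$ be the largest block index started in the first $r$ rounds, with $J_0=0$.

The likelihood of the record of these rounds, including block indices, depends on the path only through $\theta_1,\dots,\theta_{J_r}$. Given that record and those bits, the remaining bits are independent and uniform.

An episode of round $r+1$ receives no feedback while it runs. Its contexts through block $j$, and the test in that block, depend on the path only through earlier bits. For $j>J_r$, it therefore passes test $j$, once there, with probability $1/2$. A union bound over episodes gives
$$\Pr(J_{r+1}-J_r>i)\le\min\{1,n2^{-i}\}\qquad(i\ge0).\tag{3}$$
Thus $\mathbb E[J_{r+1}-J_r]\le\log_2n+3$, and $\mathbb EJ_{R+1}\le N/10$.

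By Markov's inequality, the output passes all tests with probability at most $1/10$, or $3/20$ with the original feedback. Its expected total variation distance from $P^\star$ is at least $9/10-3/20=3/4$. By Jensen's inequality, its expected error is at least $9/32>1/4$. Some fixed path has at least this expected error. ∎

An *advisor* maps each context sequence $x_1,\dots,x_h$ to a distribution on $[K]$. A set of advisors is *$\rho$-accurate* if every $f$ has a rule $g_h=g_h(x_1,\dots,x_h)$ such that:

- $\mathsf D(g_h,\pi_f(x_h))\le\rho$ whenever $x_h\in\mathcal X_f$;
- on each sequence of $H$ contexts, some advisor in the set outputs $g_1,\dots,g_H$.

**Lemma 3.** *For $\rho>0$, a $\rho$-accurate set of $M$ advisors gives $\mathrm{Reg}_\delta(H)\le\log M+9KH\rho+\log(1/\delta)$.*

*Proof.* Smooth each recommendation $g$ to $\tilde g(a)=(g(a)+\rho)/(1+K\rho)$. Let $U$ be the Bayesian mixture of the smoothed advisors under a uniform prior. On every trajectory and for every $h$,
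$$\prod_{i\le h}U_i(a_i)\ge M^{-1}\prod_{i\le h}\tilde g_i(a_i).$$

Suppose $\mathsf D(g,\pi)\le\rho$, and put $w(a)=g(a)+\rho$. Since $|\sqrt{\pi(a)}-\sqrt{g(a)}|\le\sqrt{2\rho}$,
$$|\pi(a)-w(a)|\le2\sqrt{2\rho g(a)}+\rho\le3\sqrt{\rho\,w(a)}.$$
Consequently,
$$\sum_a\frac{\pi(a)^2}{\tilde g(a)}=(1+K\rho)\Big(1-K\rho+\sum_a\frac{(\pi(a)-w(a))^2}{w(a)}\Big)\le e^{9K\rho}.$$
So $e^{-9K\rho h}\prod_{i\le h}\pi_f(a_i\mid x_i)/\tilde g_i(a_i)$, stopped before the first context outside $\mathcal X_f$, is a nonnegative supermartingale. By Ville's inequality, it ever exceeds $1/\delta$ with probability at most $\delta$. ∎

**Lemma 4.** *If $\mathcal F$ has no $\alpha$-tree of depth $N$, it has a $2(\alpha+\beta)$-accurate set of at most $(1+H|\mathcal Q|)^N$ advisors.*

*Proof.* Let $\dim\mathcal G$ be the largest depth of an $\alpha$-tree for $\mathcal G$, with $\dim\emptyset=-1$. For $z\in\mathcal Q$, put
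$$\mathcal G_{x,z}=\{f\in\mathcal G:x\in\mathcal X_f,\ \bar f(x)=z\}.$$
For nonempty $\mathcal G$, call $z$ *full* if $\dim\mathcal G_{x,z}=\dim\mathcal G$. The action distributions of two full pairs have $\mathsf D<\alpha$, since otherwise their trees could be joined into a deeper one. Let the *guess* at $(\mathcal G,x)$ be the action distribution of a fixed full pair, or the uniform distribution if there is none.

An advisor is specified by at most $N$ corrections $(h,z)\in[H]\times\mathcal Q$ at distinct times. It starts with $\mathcal G=\mathcal F$ and normally recommends the guess. At a correction, it recommends the action distribution of $z$ and replaces $\mathcal G$ by $\mathcal G_{x_h,z}$.

Given $f$, make the correction $(h,\bar f(x_h))$ exactly when $x_h\in\mathcal X_f$ and the guess has $\mathsf D\ge\alpha$ from the rounded target. This rule uses only $x_1,\dots,x_h$. Each correction keeps $f$ in $\mathcal G$ and uses a pair that is not full, so it lowers the dimension. There are thus fewer than $N$ corrections. At confident contexts, the triangle inequality bounds the error by $2\alpha+2\beta$. ∎

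### C.3 Proof of Theorem 2

Dropping empty rounds, assume $R\le n$. Set $N=\lceil10(R+1)(\log_2n+3)\rceil$. If $H<N$, the uniform predictor has regret at most $N\log K$, which suffices.

Otherwise take $k=\lfloor H/N\rfloor$ and $\alpha=\log(20N)/k$, so that $H\alpha\le2N\log(20N)$. Lemma 2 excludes an $\alpha$-tree of depth $N$. Lemmas 3 and 4 then give
$$\mathrm{Reg}_\delta(H)\le N\log(1+H|\mathcal Q|)+36KN\log(20N)+K+\log(1/\delta).$$
Substituting $\log|\mathcal Q|\le S\log(20SnH)$ proves the theorem. ∎

### C.4 Proof of Corollary 2

**Upper bounds.** All three classes have polynomial, distribution-free offline regression rates. On $[1/4,3/4]$, the distance $\mathsf D$ is comparable to squared error. By Corollary 1, it remains to bound the regret.

The Lipschitz class has a uniform $r$-cover of log-size $O(r^{-p})$. Lemma 3 gives regret $O(r^{-p}+Hr^2)$, and we take $r=H^{-1/(p+2)}$. For the linear class, the log loss is convex and Lipschitz in $w$, so online gradient descent has regret $O(\sqrt H)$ (Zinkevich, 2003). For monotone functions, use the uniform predictor.

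**Lower bounds.** Each class has a tree with edge values $\frac12\pm\frac r4$.

- For Lipschitz functions, use $N\asymp r^{-p}$ grid points of spacing $r$. Every sign pattern extends to the cube.
- For linear functions, use $e_1,\dots,e_N$ and $w\in\{\pm r\}^N$, with $r=N^{-1/2}$.
- For monotone functions, use binary search over step functions, with $r=1$ and any $N$.

Choose the parameters so that $N\log(20N)$ is a small constant multiple of $Hr^2$. Then $r\ge H^{-1/2}$, and rounding leaves an $\alpha$-tree with $\alpha=r^2/32$. Lemma 2, with $k=\lceil\log(20N)/\alpha\rceil$, gives $R^\star=\widetilde\Omega(N)$. The three values of $N$ give the stated exponents. ∎

## Appendix D: Proofs for Section 4

At a given context, call an action *heavy* if its restricted class has the larger value, breaking ties in a fixed way. Call the other action *light*.

### D.1 Upper Bound in Theorem 3

Let $\mathcal G_h$ contain the policies consistent with the learner's own actions before step $h$. Put $\Phi_h=V_{H-h+1}(\mathcal G_h)$. This sequence starts at $V$ and never increases. It is at least $1$ while the learner has followed $\pi^\star$.

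At $x_h$, let $u\ge w$ be the values of $\Phi_{h+1}$ after the heavy and light actions. The exploration rule plays the heavy action, except that a light label is followed with probability
$$\frac{w}{(1-\eta)(u+\lambda w)}\le1 .$$
If $u=0$, it acts arbitrarily. The rule is correct with probability $w/(u+\lambda w)$ when the target is light, and $u/(u+\lambda w)$ when it is heavy. Since $u+\lambda w\le\Phi_h$, its success probability along the target's trajectory is at least $\Phi_{h+1}/\Phi_h$.

Run Algorithm 1 with this rule in place of $U$, with $Z_h=V/\Phi_{h+1}$ and $B=(2V)^{1/R}$. Along the target's trajectory, $Z_h<B^R$. The output can exceed stage $R$ only after a deviation, and it then acts arbitrarily. It therefore needs no expert.

Consider a history on which the output has made no deviation and is in stage $r$ at step $h$. Let $i$ be the first step of that stage. The success probabilities telescope, so $\sigma_{r-1}$ gives this history at least $\Phi_h/\Phi_i>1/B$ times its probability under the output. Summing over the step and stage of the first deviation bounds the expected deviation probability by $RBH\,\mathrm{Est}(m)$.

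Under random label flips, empirical risk minimization satisfies
$$\mathrm{Est}(m)=O\!\left(\frac{\mathrm{vc}\,\log(em)}{(1-2\eta)^2m}\right)$$
(Massart and Nédélec, 2006). Solving for $m$ and using $n=Rm$ proves the bound. ∎

### D.2 Lower Bound in Theorem 3

Unroll Definition 3 into a tree of depth $H$, using a maximizing context at every node. Write $V(v)$ for the value at node $v$. Delete each light child whose value is below $1/(2H)$ times its parent's, together with its subtree. Every remaining child has at least this fraction of its parent's value. Every remaining leaf has value $1$ and is realized by a policy.

A *cut* below $v$ is a set that meets each remaining path from $v$ to a leaf exactly once. Let $\ell(u)$ count the light edges from $v$ to $u$. Induction on the depth shows that every cut $C$ satisfies
$$\sum_{u\in C}\lambda^{\ell(u)}V(u)\ge\Big(1-\frac1{2H}\Big)^HV(v)\ge\frac{V(v)}2.\tag{4}$$

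**Claim.** *Suppose every node of $C$ has value at most $V(v)/b$. Draw the true path through $u\in C$ with probability proportional to $\lambda^{\ell(u)}$. A live policy chosen independently of $u$ follows the path from $v$ to $u$ with probability at most $2/b$.*

To prove this, consider a reference experiment in which the policy walks down the unpruned tree and every label below $v$ favors the heavy action. Let $p_u$ be its probability of reaching $u$. Then $\sum_{u\in C}p_u\le1$. Making the labels favor the path to $u$ multiplies this probability by at most $\lambda^{-\ell(u)}$. The average success probability is therefore at most $1/\sum_{u\in C}\lambda^{\ell(u)}$, which is at most $2/b$ by (4).

Now suppose $V\ge8(16Hn)^R$. Let $u_0$ be the root and set $b=8n$. For $r\le R$, draw $u_r$ as in the claim from the first descendants of $u_{r-1}$ with value at most $V(u_{r-1})/b$. The parent of $u_r$ exceeds this threshold, so
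$$V(u_r)\ge V(u_{r-1})/(16Hn).$$
Inductively, all these cuts exist and $V(u_R)\ge8$. Draw $u_{R+1}$ in the same way from the cut of all leaves below $u_R$.

Let $\pi^\star$ realize this leaf. The environment presents the contexts on its path and moves to $\bot$ after any wrong action.

Call round $r$ *lucky* if some episode follows the path as far as $u_r$. If no earlier round was lucky, the learner's record depends on the path only through $u_{r-1}$. The claim then applies to each episode of round $r$. So some round is lucky with probability at most $2n/b=1/4$.

If no round is lucky, the claim with $b=8$ shows that the output follows the whole path with probability at most $1/4$. The overall deviation probability is thus at least $1/2$. A learner achieving $\varepsilon<1/2$ must have $V<8(16Hn)^R$, which implies $n\ge V^{1/R}/(128H)$. ∎

### D.3 Proof of Proposition 1

At the root of a shattered tree, both restricted classes shatter a tree of depth one less. Each level thus contributes a factor of at least $1+\lambda=(1-\eta)^{-1}$, which gives the lower bound.

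For finite $d$, at every context one restricted class has dimension at most $d-1$. The upper bound follows by induction, because $\phi(h,d)=\sum_{k\le d}\binom hk\lambda^k$ satisfies
$$\phi(h,d)=\phi(h-1,d)+\lambda\phi(h-1,d-1).$$
For infinite $d$, use $V\le(1+\lambda)^H$.

An unassigned point splits the class of all labelings into two copies with one point fewer. A fresh point splits the sparse class into copies with budgets $d$ and $d-1$. These recursions give the two equality cases. ∎

### D.4 Proof of Proposition 2

Take $\alpha=1/H$ and $N=\lceil10(R+1)(\log n+2)/\eta\rceil$. If $H<N$, use the uniform predictor.

Otherwise, suppose an $\alpha$-tree of depth $N$ exists. Representatives are actual model values, so the edges at each node carry distinct deterministic actions. Run the proof of Lemma 2 with $k=1$. The target passes every test.

The two label laws at a node share mass at least $2\eta$. Even after seeing the label, an episode therefore passes a fresh test with probability at most $1-\eta$. So (3) holds with $(1-\eta)^i$ in place of $2^{-i}$, and $\mathbb E[J_{r+1}-J_r]\le(\log n+2)/\eta$. The rest of that proof contradicts the assumed error bound.

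Hence no such tree exists. Lemmas 3 and 4 give regret at most $N\log(1+H|\mathcal Q|)+19K+\log(1/\delta)$, as required. ∎
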